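\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{Fair Division of Time:\\ Envy-Free Multi-layered Cake Cutting with Few Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-free division of an $m$-layered cake among $n\ge m$ agents, none of whom can use two layers at once. Hosseini, Igarashi, and Searns proved that, for additive valuations with continuous densities, the whole cake can be divided without envy using polynomially many intervals per agent. We replace the polynomial by a small constant for almost all pairs $(m,n)$, assuming only that valuations are continuous and monotone. For all sufficiently large $n$, four intervals per agent, counted over all layers together, suffice if $m\le n-22n^{0.525}$, and two suffice if $3m\le n-8n^{0.525}$. Two intervals can be necessary whenever $m\ge2$, and three whenever $n<2m-2$. Our allocations need not be contiguous, since an agent's intervals may share a layer. For additive valuations and every $m\le n$, we also show that $O(n^{1.525})$ intervals in total suffice.
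\end{abstract}

\section{Introduction}
Consider a laboratory whose members share several instruments during a day. Alice would like the microscope early and the spectrometer later, Bob has other plans, and nobody can operate two instruments at the same moment. A good timetable should leave no member preferring the bookings of another. It should also give each member only a few sessions, because every session has to be set up and cleared away.

\citet{HIS} modeled such problems as \emph{multi-layered cake cutting}. Each resource is a layer, and an allocation is \emph{feasible} if no agent holds two layers at the same time. Their general existence theorem (Theorem~3 of the arXiv version) concerns $m$ layers and $n\ge m$ agents having additive valuations with continuous densities. It provides a complete, feasible, envy-free allocation with polynomially many intervals per agent. The proof makes all bundles equally valuable to all agents, and for this purpose cuts every layer at $O(m^2n^2)$ points.

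When $n$ is a prime power, \citet{IM} showed that one interval of each layer is enough, which amounts to at most $m$ intervals per agent. Their argument uses a symmetry among the $n$ bundles, and the topological theorem behind it is restricted to prime powers. This leads to the question addressed here:
\begin{quote}
\emph{Can envy-freeness be achieved with a constant number of intervals per agent, even when the number of agents is not a prime power?}
\end{quote}

\subsection{Our Results}
We answer the question positively for all sufficiently large $n$, provided that some prime power lies between $m$ and $n$. This covers every $m\le n-n^{0.525}$, while $m\le n$ is needed for a complete feasible allocation of full layers to exist at all. Valuations need only be continuous and monotone. Each agent receives between two and five intervals at most, depending on the ratio of $m$ to $n$; see Table~\ref{tab}. The bound of two is optimal for $m\ge 2$, and it cannot hold unless $n\geq 2m-2$. Theorem~\ref{thm:main} gives explicit sufficient conditions that involve no asymptotics.

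\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Agents ($n$) and layers ($m$) & Valuations & Number of intervals & \\ \midrule
$3m\le n-8n^{0.525}$ & monotone$^\dagger$ & at most $2$ per agent & Cor.~\ref{cor:main}\\
$2m\le n-10n^{0.525}$ & monotone$^\dagger$ & at most $3$ per agent & Cor.~\ref{cor:main}\\
$m\le n-22n^{0.525}$ & monotone$^\dagger$ & at most $4$ per agent & Cor.~\ref{cor:main}\\
a prime power lies in $[m,n]$ & monotone$^\dagger$ & at most $5$ per agent & Cor.~\ref{cor:main}\\
any $m\le n$ & additive & $O(n^{1.525})$ in total & Thm.~\ref{thm:all}\\ \midrule
$2\le m\le n$ & additive & some agent may need $2$ & Ex.~\ref{ex:lower}\\
$m\le n<2m-2$ & additive & some agent may need $3$ & Ex.~\ref{ex:lower}\\ \bottomrule
\end{tabular}
\caption{Bounds for complete, feasible, envy-free multi-allocations. Intervals are counted over all layers together. $\dagger$ requires continuous valuations and sufficiently large $n$.}
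\label{tab}
\end{table}

The proof writes $n=q+r$ with $q$ a prime power and $r$ small. We treat $q$ bundles symmetrically. Each of the other $r$ bundles grows from the empty piece to a designated agent's favorite among a class of \emph{simple} pieces. A topological constraint keeps all $n$ bundles simple. This constraint has two effects: it bounds the number of intervals, and it ensures that a fully grown bundle is wanted by its designated agent. The second effect takes the place of the missing symmetry.

Our results concern existence only. They do not settle the existence of contiguous envy-free allocations, because two intervals of an agent may belong to one layer. When no prime power lies in $[m,n]$, we obtain only the weaker bound of Theorem~\ref{thm:all}, for additive valuations.

\subsection{Related Work}
For a single layer and agents who prefer something to nothing, one interval per agent suffices \citep{Stromquist,Su}. For several layers, the closest work is that of \citet{IM}. Their prime-power theorem allows arbitrary closed preferences and groups of agents, and they deduce that contiguous proportional allocations exist for additive valuations and all $m\le n$. Proportionality is also studied by \citet{Sanpui}. For arbitrary closed preferences, the prime-power assumption cannot be removed even with one layer \citep{AK}.

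\citet{JPZ} combine envy-freeness with additional equalization constraints on a single cake, for a prime-power number of agents. \citet{KRS} use their theorem to obtain envy-free divisions of a single cake into shares of equal length with $O(n^{1.525})$ cuts for every $n$. They remove shares that everyone values at exactly $1/n$ until a prime-power number of agents remains. Theorem~\ref{thm:all} adapts this plan to layered cakes. Our main theorem avoids exact shares, which require additivity and many cuts.

Several of our tools are borrowed. Averaging the agents' demands and then extracting a matching is due to \citet{Gale}; \citet{IM} apply it to layered cakes together with the theorem of \citet{Volovikov}. Forcing all parts into a closed class by equalizing their distances from it is the constraint method of \citet{BFZ}. Lemma~\ref{lem:balance} is a parametrized Borsuk--Ulam statement, proved by the usual Euler class argument; compare \citet{Dold} and \citet{BMZ}. Lemma~\ref{lem:fav} is a variant of the results of \citet{NSZ} and \citet{ABBSZ} on disjoint preferred tuples of pieces, and it uses their idea of rounding a balanced fractional matching.

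\section{Our Model}
There is a set $N=[n]$ of \emph{agents} and a set $L=[m]$ of \emph{layers}, where $[k]=\{1,\dots,k\}$. Layer $j$ is an interval $C_j\subseteq[0,1]$. A \emph{layered piece} is a tuple $\calX=(X_j)_{j\in L}$ in which $X_j$ is a finite union of subintervals of $C_j$. We disregard finite sets of points throughout, and set operations are applied layer by layer. The piece $\calX$ is \emph{non-overlapping} if $X_1,\dots,X_m$ are pairwise disjoint. Its \emph{size} is the number of maximal intervals of $X_j$, summed over all $j$. It is \emph{contiguous} if each $X_j$ is an interval or empty.

A \emph{multi-allocation} is a partition of the cake into layered pieces, called \emph{bundles}. All our multi-allocations are thus \emph{complete}. A multi-allocation is \emph{feasible} if every bundle is non-overlapping, and its \emph{total size} is the sum of the sizes of its bundles.

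\paragraph{Valuations.}
Let $\dist(\calX,\calX')$ be the sum over $j$ of the lengths of $X_j\triangle X'_j$. Agent $i$ has a real-valued function $V_i$ on non-overlapping layered pieces. We call $V_i$ \emph{continuous} if it is continuous for this metric, and \emph{monotone} if $\calX\subseteq\calX'$ implies $V_i(\calX)\le V_i(\calX')$. It is \emph{additive} if $V_i(\calX)=\sum_j\int_{X_j}v_{ij}$ for non-negative integrable densities with $\sum_j\int_{C_j}v_{ij}=1$. Additive valuations are continuous and monotone.

We may assume that $C_j=[0,1]$ for every $j$. Indeed, we can extend the layers, evaluate a piece by its intersection with the original cake, and discard the added parts at the end. This does not increase any size.

\paragraph{Fairness.}
A multi-allocation $(\calA_i)_{i\in N}$ is \emph{$\varepsilon$-envy-free} if $V_i(\calA_i)\ge V_i(\calA_{i'})-\varepsilon$ for all $i,i'\in N$, and \emph{envy-free} if this holds with $\varepsilon=0$.

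Passing to subsequences along which endpoints converge shows that the non-overlapping pieces of size at most $s$ form a compact set. The same holds for feasible multi-allocations with a given bound on the bundle sizes or on the total size. For continuous valuations, it is therefore enough to meet such a bound with an $\varepsilon$-envy-free multi-allocation for each $\varepsilon>0$.

\begin{example}[One valuable layer]\label{ex:lower}
Let $2\le m\le n$. Every agent has density $1$ on the first layer and $0$ elsewhere. In a feasible envy-free multi-allocation, each agent receives length $1/n$ of the first layer, so nobody can hold all of another layer. The total size is thus at least $n+2(m-1)$. Hence some bundle has size at least $2$, and if $n<2m-2$, some bundle has size at least $3$.
\end{example}

\paragraph{Symmetric families.}
For a prime power $q=p^a$ with $a\ge1$, let $G=(\bbZ_p)^a$. Let $E_D=G^{*(D+1)}$ be the join of $D+1$ copies of the discrete set $G$. Its points are formal ordered sums $t_0g_0\oplus\dots\oplus t_Dg_D$, where $g_k\in G$ and the weights $t_k\ge0$ add up to one. This simplicial complex is $D$-dimensional and $(D-1)$-connected, and translation by $G$ acts freely on its simplices \citep{Matousek}.

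Let $\Lambda$ be a finite set of \emph{labels} on which $G$ acts. A \emph{symmetric family over $E_D$} is a continuous map that assigns to each $e\in E_D$ a feasible multi-allocation $(\calA_\lambda(e))_{\lambda\in\Lambda}$, such that
\[
\calA_{h\cdot\lambda}(h\cdot e)=\calA_\lambda(e)\qquad\text{for all }h\in G.
\]
Its total size is the largest total size of its members. Unless stated otherwise, $\Lambda=G$ with the translation action.

\section{Existence of a balancing point}
We begin with the topological statement that underlies our proofs. It equalizes several quantities among the $q$ symmetric bundles, and at the same time solves a fixed-point problem in $r$ further variables. The case $r=0$ is the theorem of \citet{Volovikov} for the complex $E_D$.

\begin{lemma}\label{lem:balance}
Let $c\ge1$, $r\ge0$, $D=c(q-1)$, and $Q=[0,1]^r$. Let $F^1,\dots,F^c:E_D\times Q\to\bbR^G$ and $\varphi:E_D\times Q\to Q$ be continuous maps with
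\[
F^k_{g+h}(h\cdot e,y)=F^k_g(e,y)\quad\text{and}\quad\varphi(h\cdot e,y)=\varphi(e,y)
\]
for all $g,h\in G$ and $k\in[c]$. Then there is a point $(e,y)$ at which $\varphi(e,y)=y$ and each vector $F^k(e,y)$ has all its coordinates equal.
\end{lemma}
\begin{proof}
Extend all maps to $E_D\times Q'$, where $Q'=[-1,2]^r$, using the nearest-point retraction onto $Q$. Any solution of $\varphi(e,y)=y$ still has $y\in Q$. Cohomology is taken with coefficients in $\bbF_p$.

The representation $U=(\bbR^G/\bbR\mathbf 1)^c$ of $G$ has dimension $D$ and no non-zero fixed vector. It is therefore a sum of representations pulled back along non-zero homomorphisms $G\to\bbZ_p$, from the sign representation if $p=2$ and from a planar rotation if $p$ is odd. The Euler class of each summand is a non-zero linear form in the polynomial subring $\bbF_p[u_1,\dots,u_a]$ of $H^*(BG)$. Their product, the Euler class of $U$, is thus non-zero. Put $M=E_D/G$. Since $E_D$ is $(D-1)$-connected, the map $H^D(BG)\to H^D(M)$ is injective. So the vector bundle $E_D\times_GU\to M$ has a non-zero Euler class $\eta\in H^D(M)$.

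The maps $F^k$ define a section of the pullback of this bundle to $Z=M\times Q'$. Let $O_1\subseteq Z$ be the open set where the section is non-zero. Let $O_2\subseteq Z$ be the open set where $\varphi(e,y)\ne y$; it contains $M\times\partial Q'$. We must show that $O_1\cup O_2\ne Z$.

Pulling back the Thom class along the section gives a class $\alpha\in H^D(Z,O_1)$ whose image in $H^D(Z)$ is $\eta\times1$. Pulling back a generator of $H^r(\bbR^r,\bbR^r\setminus\{0\})$ along $y-\varphi(e,y)$ gives a class $\beta\in H^r(Z,O_2)$. Deforming $\varphi$ linearly to a constant in $Q$ shows that $\beta$ restricts to $1\times\gamma\in H^r(Z,M\times\partial Q')$, where $\gamma$ generates $H^r(Q',\partial Q')$. (For $r=0$, we have $O_2=\emptyset$ and $\beta=1$.) Hence
\[
\alpha\smile\beta\in H^{D+r}(Z,O_1\cup O_2)
\]
restricts to $\eta\times\gamma\in H^{D+r}(Z,M\times\partial Q')$, which is non-zero by the K\"unneth formula. It follows that $O_1\cup O_2\neq Z$.
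\end{proof}

\section{Envy-free division with few intervals per agent}
This section proves our main result.

\begin{theorem}\label{thm:main}
Suppose that the valuations are continuous and monotone. Let $q$ be a prime power with $m\le q\le n$, and let $r=n-q$. A complete, feasible, envy-free multi-allocation in which every bundle has size at most $s$ exists in each of the following cases:
\begin{itemize}
\item[(a)] $s=2$ and $q\ge3m+7r$;
\item[(b)] $s=3$ and $q\ge2m+9r$;
\item[(c)] $s=4$ and $q\ge m+21r$;
\item[(d)] $s=5$ and $q\ge31r$.
\end{itemize}
\end{theorem}

For instance, with $n=1000$ and $q=997$, two intervals per agent suffice for up to $325$ layers, three for up to $485$, four for up to $934$, and five for up to $997$.

We first construct symmetric families of small total size. We then choose pieces for the $r$ remaining bundles, and finally combine the two constructions through Lemma~\ref{lem:balance}.

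\subsection{Symmetric families with few cuts}
Cutting all layers at once costs $m$ cuts for each dimension of $E_D$. Our first construction costs only two.

\begin{lemma}\label{lem:swap}
If $|\Lambda|\ge m$, then for every $D\geq 0$ there is a symmetric family over $E_D$ with label set $\Lambda$ and total size at most $m+2D$.
\end{lemma}
\begin{proof}
Identify $\Lambda$ with $[k]$, where $k=|\Lambda|$. A \emph{schedule} is a step function $\sigma$ from $[0,1]$ to the permutations of $[k]$. It defines a feasible multi-allocation by giving layer $j\le m$ at time $t$ to the label $\sigma(t)(j)$. The distance between two schedules is the length of the set on which they differ, so the multi-allocation depends continuously on the schedule.

Let $H(\pi,\pi')$ be the number of positions at which the permutations $\pi$ and $\pi'$ differ. The \emph{cost} of $\sigma$ is the sum of $H(\sigma(t^-),\sigma(t^+))$ over its jumps. The total size of the multi-allocation is at most $m$ plus the cost. Let $\Sigma_d$ be the space of schedules of cost at most $2d$. The group $G$ acts on $\Sigma_d$ by relabeling, and it suffices to find an equivariant map $E_D\to\Sigma_D$.

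We claim that the inclusion $\Sigma_d\to\Sigma_{d+1}$ is null-homotopic. For $j\in[k]$, let $P_j\pi$ be obtained from $\pi$ by exchanging its values at positions $j$ and $\pi^{-1}(j)$. This is the familiar operation of removing $j$ from its cycle. We have
\begin{equation}\label{eq:ham}
H(P_j\pi,\pi)\le2\qquad\text{and}\qquad H(P_j\pi,P_j\pi')\le H(\pi,\pi').
\end{equation}
To check the second inequality, count the positions where $\pi$ and $\pi'$ agree. An agreement outside $\{j,\pi^{-1}(j)\}$ is unaffected. The new permutations always agree at $j$. If $\pi^{-1}(j)\neq j$ and the old ones agree at both $j$ and $\pi^{-1}(j)$, then so do the new ones. Thus the number of agreements does not decrease.

For $\sigma\in\Sigma_d$ and $\tau\in[0,1]$, consider the schedule that equals $P_j\sigma(t)$ for $t<\tau$ and $\sigma(t)$ for $t\ge\tau$. It depends continuously on $(\sigma,\tau)$. By \eqref{eq:ham} and the triangle inequality at time $\tau$, it lies in $\Sigma_{d+1}$, and for $\tau=1$ it lies in $\Sigma_d$ again. We can therefore perform these homotopies for $j=1,\dots,k$ in turn. Since $P_j$ makes $j$ a fixed point and preserves existing fixed points, every schedule ends at the constant identity schedule. This proves the claim.

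We now map the $d$-skeleton of $E_D$ equivariantly to $\Sigma_d$, by induction on $d$. Send one vertex of each orbit to a constant schedule, and extend by the action. Given the map on the $d$-skeleton, choose one $(d+1)$-simplex from each orbit. By the claim, the map on its boundary extends to a map of the simplex into $\Sigma_{d+1}$. Extend to the other simplices by the action, which is possible because the action is free.
\end{proof}

When there are many more labels than layers, one cut per dimension is enough, up to an additive term. We use two known facts.
\begin{itemize}
\item For $q>m$, the poset $\Omega$ of $m$-tuples of pairwise disjoint non-empty subsets of a $q$-element set, ordered by componentwise inclusion, is $(q-m-1)$-connected. It is the face poset of the $m$-fold deleted product of a $(q-1)$-simplex \citep{BSS}.
\item If $f:\Omega'\to\Omega$ is an order-preserving map of finite posets and every fiber $f^{-1}(\Omega_{\le\omega})$ is $k$-connected, then $\Omega'$ is $k$-connected if and only if $\Omega$ is. This is Quillen's fiber lemma \citep[Theorem~10.5]{Bjorner}.
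\end{itemize}

\begin{lemma}\label{lem:window}
Suppose that $q>m$, and let $w$ be an integer with $w(q-m+1)\ge D+1$. Then there is a symmetric family over $E_D$ of total size at most $D+1+w(m-1)$.
\end{lemma}
\begin{proof}
A point $t_0g_0\oplus\dots\oplus t_qg_q$ of $J=G^{*(q+1)}$ describes a division of one layer into consecutive intervals with lengths $t_k$ and labels $g_k$. Let $Y\subseteq J^m$ be the union of the cells $\tau_1\times\dots\times\tau_m$, where $\tau_1,\dots,\tau_m$ are non-empty simplices of $J$ with pairwise disjoint sets of labels. A point of $Y$ describes a multi-allocation in which no label appears in two layers. In particular, it is feasible.

Sending a cell to its tuple of label sets is an order-preserving map from the face poset of $Y$ to $\Omega$. The fiber below $(S_1,\dots,S_m)$ is the face poset of $\prod_jS_j^{*(q+1)}$, which is $(q-1)$-connected. By the two facts above, $Y$ is $(q-m-1)$-connected. Its $w$-fold join $Y^{*w}$ is then $(w(q-m+1)-2)$-connected, and hence $(D-1)$-connected. The $D$-skeleton of $Y^{*w}$ is also $(D-1)$-connected, so extending over one orbit of simplices at a time gives an equivariant map from $E_D$ to this skeleton.

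For a point $\theta_1z_1\oplus\dots\oplus\theta_wz_w$ of $Y^{*w}$, split the time interval into consecutive windows of lengths $\theta_1,\dots,\theta_w$. Divide the $k$-th window according to a rescaled copy of $z_k$. The resulting multi-allocation is feasible, and it depends continuously and equivariantly on the point.

It remains to count intervals. A cell of $Y^{*w}$ is a join of $w'\le w$ cells of $Y$, and so involves $mw'$ simplices of $J$. Let $v$ be the sum of their numbers of vertices. The cell has dimension $(v-mw')+(w'-1)$, and its multi-allocations have total size at most $v$. On the $D$-skeleton, we get $v\le D+1+w(m-1)$.
\end{proof}

\subsection{Disjoint favorite pieces}
Fix an integer $s\ge1$. A \emph{mark} is a point of one layer. Given a finite set of marks, call a layered piece \emph{simple} if it is non-overlapping and is a union of at most $s$ intervals, each lying in one layer and having no mark in its interior. The simple pieces, which include the empty piece, form a compact set $\calF$. A \emph{favorite} of agent $i$ is a maximizer of $V_i$ on $\calF$.

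Without marks, all agents might have the same unique favorite. The next lemma shows that a few marks suffice to separate the favorites of $r$ agents. The number of marks does not depend on $m$ or $n$.

\begin{lemma}\label{lem:fav}
Suppose that the valuations are continuous and $(s^2+1)r\le n$. Then there is a set of at most $(s^2+1)r$ marks for which some $r$ distinct agents have pairwise disjoint favorites.
\end{lemma}
\begin{proof}
We may assume that $r\ge1$. Lay the layers end to end to form the interval $[0,m]$, and let $K=(s^2+1)r+1$. A vector $x\in\bbR^K_{\ge0}$ with sum $m$ divides $[0,m]$ into consecutive segments $I_1(x),\dots,I_K(x)$ of lengths $x_1,\dots,x_K$. The $K-1$ dividing points will be the marks.

For $S\subseteq[K]$ with $1\le|S|\le s$, let $\calF_S(x)$ consist of the non-overlapping unions of at most $s$ intervals, each contained in one layer and in one segment $I_\ell(x)$ with $\ell\in S$. The union of the sets $\calF_S(x)$ is the set of simple pieces. Let $u_i(S,x)$ be the maximum of $V_i$ on $\calF_S(x)$.

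The function $u_i(S,\cdot)$ is continuous. Indeed, take a member of $\calF_S(x)$ and intersect each of its intervals with the corresponding segment for $x'$. This gives a member of $\calF_S(x')$ at distance at most $2s\|x-x'\|_1$. The same holds with $x$ and $x'$ exchanged, and $V_i$ is uniformly continuous on the non-overlapping pieces of size at most $s$.

For probability distributions $\mu=(\mu_i)_{i\in N}$ on the sets $S$, define the \emph{load} of $\ell\in[K]$ as $\sum_i\sum_{S\ni\ell}\mu_i(S)$. Associate with $(x,\mu)$ all pairs $(x',\mu')$ such that
\begin{itemize}
\item $x'$ is supported on the indices of minimum load under $\mu$; and
\item each $\mu'_i$ is supported on the maximizers of $u_i(\cdot,x)$.
\end{itemize}
This correspondence on a product of simplices has a closed graph and non-empty convex values. By Kakutani's theorem, it has a fixed point $(x,\mu)$. The loads sum to at most $sn$, so every $\ell$ with $x_\ell>0$ has load at most $sn/K$.

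Give the pair $(i,S)$ weight $\mu_i(S)$. The total weight is $n$. Say that two pairs \emph{conflict} if they have the same agent, or if their sets share an index $\ell$ with $x_\ell>0$. The pairs that conflict with a given pair, including itself, have total weight at most
\[
1+\frac{s^2n}{K}\le\frac{n}{(s^2+1)r}+\frac{s^2n}{(s^2+1)r}=\frac nr.
\]
We can thus greedily select $r$ pairs of positive weight, no two of which conflict. For each selected pair $(i,S)$, the set $\calF_S(x)$ contains a favorite of agent $i$. These favorites are pairwise disjoint, since no two of them use a common segment of positive length.
\end{proof}

\subsection{From a prime power to $n$ agents}
We now show that any symmetric family of sufficiently small total size can accommodate $r$ additional bundles.

\begin{lemma}\label{lem:reduce}
Suppose that the valuations are continuous and monotone, and that $n=q+r$ with $q$ a prime power and $r\geq 0$. Suppose that there is a symmetric family over $E_{2(q-1)}$ of total size at most $T$, and that
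\begin{equation}\label{eq:budget}
(s^2+1)r\le n\qquad\text{and}\qquad T+(s^2+s+1)r<(s+1)q.
\end{equation}
Then there is a complete, feasible, envy-free multi-allocation in which every bundle has size at most $s$.
\end{lemma}
\begin{proof}
Let $(\calA_g(e))_{g\in G}$ be the symmetric family. Fix the marks of Lemma~\ref{lem:fav}, and rename the agents so that agents $1,\dots,r$ have pairwise disjoint favorites $\calR_1,\dots,\calR_r$. We define $n$ bundles, indexed by the disjoint union of $G$ and $[r]$.

\medskip
\noindent\fbox{\parbox{0.975\linewidth}{%
\textbf{The division determined by $e\in E_{2(q-1)}$ and $y\in[0,1]^r$:}\\
\textit{Step 1.} For $k\in[r]$, let $\calB_k$ be the part of $\calR_k$ that lies in the time interval $[0,y_k]$.\\
\textit{Step 2.} For $g\in G$, let $\calB_g=\calA_g(e)\setminus(\calB_1\cup\dots\cup\calB_r)$.}}
\medskip

These bundles form a complete feasible multi-allocation that depends continuously on $(e,y)$. The action of $G$ on $e$ permutes the bundles $\calB_g$ and leaves the bundles $\calB_k$ unchanged. Each $\calB_k$ is simple.

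\emph{At least one bundle $\calB_g$ is simple.} Start with the at most $T$ pairwise disjoint intervals that make up the pieces $\calA_g(e)$. Step~2 removes at most $sr$ intervals from the cake, and each removal increases the number of remaining intervals by at most one. Splitting these intervals at the marks adds at most $(s^2+1)r$ more. By \eqref{eq:budget}, the $q$ bundles $\calB_g$ now consist of fewer than $(s+1)q$ intervals, none with a mark in its interior. One of the bundles has at most $s$ of them. Consequently, at every $(e,y)$, at least one of the continuous functions
\[
\rho_g(e,y)=\min_{\calX\in\calF}\dist(\calB_g,\calX),\qquad g\in G,
\]
is zero.

\emph{Demands.} Fix $\delta>0$. Agent $i$ gives the bundles the scores
\[
a_{ig}=V_i(\calB_g)\quad(g\in G),\qquad
a_{ik}=V_i(\calB_k)-\delta(1-y_k)+\delta y_k\mathbf 1_{\{i=k\}}\quad(k\in[r]).
\]
Each score is within $\delta$ of the true value. With $b$ and $b'$ ranging over all $n$ indices, put
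\begin{equation}\label{eq:demand}
z_{ib}=\max\Bigl\{0,\;a_{ib}-\max_{b'}a_{ib'}+\delta\Bigr\},\qquad
f_{ib}=\frac{z_{ib}}{\sum_{b'}z_{ib'}}.
\end{equation}
The denominator is at least $\delta$, so $f_{ib}$ is continuous. If $f_{ib}>0$, then $V_i(\calB_b)\ge V_i(\calB_{b'})-3\delta$ for every $b'$. The \emph{demand} for bundle $b$ is $d_b=\sum_{i\in N}f_{ib}$. The demands sum to $n$.

Apply Lemma~\ref{lem:balance} with $c=2$, the maps $F^1=(\rho_g)_{g\in G}$ and $F^2=(d_g)_{g\in G}$, and
\[
\varphi_k(e,y)=\min\{1,\max\{0,\,y_k+1-d_k\}\}\qquad(k\in[r]).
\]
Let $(e,y)$ be the resulting point. The numbers $\rho_g$ are equal and one of them is zero. Hence \emph{all $n$ bundles are simple} at this point.

\emph{Every demand equals one.} Fix $k\in[r]$, and recall that $\varphi_k(e,y)=y_k$.
\begin{itemize}
\item Suppose that $y_k=0$. Then $\calB_k$ is empty, and monotonicity gives $a_{ik}\le a_{ig}-\delta$ for all $i\in N$ and $g\in G$. Thus $d_k=0$ and $\varphi_k(e,y)=1$, a contradiction.
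\item Suppose that $0<y_k<1$. Then the fixed-point equation gives $d_k=1$.
\item Suppose that $y_k=1$. Then the fixed-point equation gives $d_k\le1$. Moreover, $a_{kk}=V_k(\calR_k)+\delta$. For $b\ne k$, the bundle $\calB_b$ is simple, so $a_{kb}\le V_k(\calB_b)\le V_k(\calR_k)$. Hence $f_{kk}=1$, and again $d_k=1$.
\end{itemize}
The remaining $q$ demands are equal and sum to $n-r=q$, so they also equal one.

The matrix $(f_{ib})$ is therefore doubly stochastic. By Birkhoff's theorem, its positive entries contain a perfect matching between agents and bundles. This gives a complete, feasible, $3\delta$-envy-free multi-allocation with bundles of size at most $s$. Letting $\delta$ tend to zero and using compactness finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=2(q-1)$. In each case we verify \eqref{eq:budget} and apply Lemma~\ref{lem:reduce}.

(a) Since $q\ge3m$, we have $3(q-m+1)\ge D+1$. Lemma~\ref{lem:window} with $w=3$ gives $T=2q+3m-4$. Then $T+7r<3q$, and $5r\le n$.

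(b) Since $q\ge2m$, we have $4(q-m+1)\ge D+1$. Lemma~\ref{lem:window} with $w=4$ gives $T=2q+4m-5$. Then $T+13r<4q$, and $10r\le q+r=n$.

(c) Lemma~\ref{lem:swap} gives $T=m+4q-4$. Then $T+21r<5q$, and $17r\le n$.

(d) Since $m\le q$, Lemma~\ref{lem:swap} allows $T=5q-4$. Then $T+31r<6q$, and $26r\le n$.
\end{proof}

Prime powers are dense enough for the terms involving $r$ to be of lower order.

\begin{corollary}\label{cor:main}
There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and all continuous monotone valuations. A complete, feasible, envy-free multi-allocation exists in which every agent receives at most
\begin{itemize}
\item two intervals, if $3m\le n-8n^{0.525}$;
\item three intervals, if $2m\le n-10n^{0.525}$;
\item four intervals, if $m\le n-22n^{0.525}$;
\item five intervals, if some prime power lies in $[m,n]$.
\end{itemize}
\end{corollary}
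\begin{proof}
\citet{BHP} proved that $[x-x^{0.525},x]$ contains a prime for all sufficiently large $x$. So for large $n$, the largest prime power $q\le n$ satisfies $r=n-q\le n^{0.525}\le n/32$. Each of the four hypotheses then implies both $m\le q$ and the corresponding condition of Theorem~\ref{thm:main}.
\end{proof}

\section{Envy-free division for any number of layers}
For large $n$, it remains to consider the case in which no prime power lies between $m$ and $n$. Here we assume additivity and bound only the total size. We follow the removal strategy of \citet{KRS}, using Lemma~\ref{lem:swap} to maintain feasibility with few cuts.

\begin{theorem}\label{thm:all}
Suppose that the valuations are additive and $m\le n$. Let $q\le n$ be any prime power, and let $r=n-q$. Then there is a complete, feasible, envy-free multi-allocation of total size at most $(6r+3)n$. In particular, total size $O(n^{1.525})$ can be achieved for all $m\le n$.
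\end{theorem}
\begin{proof}
Add worthless layers so that $m=n$; they are discarded at the end. A \emph{track} is a layered piece that occupies exactly one layer at every time. Any $k$ disjoint tracks can be regarded as a $k$-layered cake. Applying Lemma~\ref{lem:swap} to this cake with $|\Lambda|=k$ redivides it into $k$ tracks using at most $2D$ cuts. Each cut splits at most one interval of the original cake, so the total size grows by at most $2D$.

We first claim that any $k$ disjoint tracks can be redivided into $k$ tracks among which every agent is indifferent, while increasing the total size by at most $2n(k-1)$. We use induction on $k$ through its prime factors, as in \citet{Alon}. The case $k=1$ is trivial. Otherwise, let $p$ be a prime divisor of $k$, and let $\bbZ_p$ act on the first coordinate of $\Lambda=\bbZ_p\times[k/p]$. Take the family of Lemma~\ref{lem:swap} with $D=n(p-1)$. Apply Lemma~\ref{lem:balance}, without fixed-point variables, to the $n$ maps
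\[
F^i_g(e)=\sum_{\ell=1}^{k/p}V_i(\calA_{(g,\ell)}(e)),\qquad i\in N.
\]
We obtain $p$ groups of $k/p$ tracks, and every agent values the groups equally. Now apply the induction hypothesis to each group. The total increase is at most $2n(p-1)+2np(k/p-1)=2n(k-1)$, as claimed.

The cake can thus be divided into $n$ tracks, each worth $1/n$ to everyone, of total size at most $n+2n(n-1)\le2n^2$. Give the $r$ tracks of smallest size to agents $1,\dots,r$. Their sizes sum to at most $2nr$. The rest of the cake consists of at most $n+2nr$ maximal intervals, and it covers every time exactly $q$ times. At each time in $(0,1)$, as many of these intervals start as end. They can therefore be chained into $q$ tracks without further cuts.

Apply Lemma~\ref{lem:swap} to these $q$ tracks, with $\Lambda=G$ of order $q$ and $D=(r+1)(q-1)$. For $i>r$, define $f_{ig}$ by \eqref{eq:demand} from the $q$ scores $a_{ig}=V_i(\calA_g(e))$. Lemma~\ref{lem:balance}, again without fixed-point variables, gives a point at which each of the $r+1$ vectors
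\[
\bigl(V_i(\calA_g(e))\bigr)_{g\in G}\quad(i\le r)\qquad\text{and}\qquad\Bigl(\sum_{i>r}f_{ig}\Bigr)_{g\in G}
\]
has equal coordinates. The matrix $(f_{ig})_{i>r,\,g\in G}$ is then doubly stochastic. By Birkhoff's theorem and compactness as $\delta\to0$, we obtain a division of the rest that is envy-free among agents $r+1,\dots,n$, and whose bundles are all worth $1/n$ to agents $1,\dots,r$.

Agents $1,\dots,r$ are indifferent among all $n$ bundles. Every other agent values the last $q$ bundles together at $q/n$ and holds a best one. She thus receives at least $1/n$ and does not envy the first $r$ agents either. The total size is at most
\[
2nr+(n+2nr)+2(r+1)(q-1)\le(6r+3)n.
\]
The last assertion follows by choosing $q$ as in the proof of Corollary~\ref{cor:main}.
\end{proof}

\section{Discussion}
For continuous monotone valuations and almost all pairs $m\le n$, we have shown that an envy-free division of the whole cake needs only a constant number of intervals per agent. We close with some questions that our arguments do not answer.

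\begin{itemize}
\item \textbf{Contiguity}: In Theorem~\ref{thm:main}(a), a bundle fails to be contiguous only if both of its intervals lie in one layer. Can this be avoided with a number of agents that is linear in $m$? Our construction does not exclude such bundles, since a favorite piece may be removed from the middle of another bundle's interval.

\item \textbf{Nearly as many layers as agents}: Lemma~\ref{lem:reduce} needs $q\ge m$, because the symmetric bundles must cover the cake when the other bundles are empty. For additive valuations, we do not know whether a constant number of intervals per agent suffices for all $m\le n$.

\item \textbf{Exact thresholds}: As $m$ grows, two intervals per agent suffice for $n\ge(3+o(1))m$, and they can fail for $n<2m-2$. Where in this range does the change occur? We also do not know whether a fourth interval is ever necessary.

\item \textbf{Computation}: Our proofs rely on fixed-point and Borsuk--Ulam arguments. It would be useful to know how efficiently an $\varepsilon$-envy-free multi-allocation with equally few intervals can be found.
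\end{itemize}

\end{document}
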